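# Approximate solvability of uniformly continuous $f$-quasimonotone mixed variational inequalities in Banach lattices and C\*-algebras

Claude

*Autonomous unpublished manuscript*

## Abstract

We study mixed variational inequalities on bounded closed convex sets that need not be weakly compact. Let $X$ be a Banach lattice or a C\*-algebra. We prove that every such problem with a uniformly continuous $f$-quasimonotone mapping is approximately solvable if and only if $X$ contains no copy of $\ell_1$. An exact solution then exists after an arbitrarily small constant perturbation of the mapping. We also consider mappings that are uniformly continuous on a uniform neighborhood of the constraint set and are quasimonotone there (with $f=0$) or monotone there (with any proper convex lower semicontinuous $f$). For these, the exact condition is that $X$ contains no complemented copy of $\ell_1$, which covers $C(\Omega)$, $L_\infty$ and all C\*-algebras. Uniform continuity cannot be weakened to continuity.

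**Keywords:** Mixed variational inequality, $f$-quasimonotonicity, nonreflexive Banach space, approximate solution, interlaced sequences.

**2020 MSC:** 49J40, 47H05, 47J20, 46B80.

## 1. Introduction

In what follows, $X$ is a real Banach space with dual $X^*$ and closed unit ball $B_X$, and $\langle\cdot,\cdot\rangle$ denotes every duality pairing. Complex spaces are regarded as real ones. Let $K\subset X$ be nonempty, closed and convex, let $f:K\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and let $F:K\to X^*$. The mixed variational inequality (in short, MVI) asks for $x\in\operatorname{dom}f$ such that

$$\langle F(x),y-x\rangle+f(y)-f(x)\ge0\quad\text{for all }y\in K.\tag{1.1}$$

For $f=0$ this is the classical variational inequality (in short, VI)

$$\langle F(x),y-x\rangle\ge0\quad\text{for all }y\in K.\tag{1.2}$$

Aussel and Hadjisavvas [3] solved quasimonotone variational inequalities on weakly compact convex sets. Wang and Chen [21] treated the mixed problem for $f$-quasimonotone set-valued mappings. Their purpose was to remove geometric assumptions on the space, and reflexivity was the only one they kept. For exact solutions one cannot go further: by James' theorem [13], if $K$ is bounded and not weakly compact, then VI (1.2) is unsolvable for some constant $F$.

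This obstruction disappears under small perturbations, by the Bishop–Phelps theorem and its extension to subdifferentials [6]. However, Gossez [11] found a bounded skew operator on $\ell_1$ for which perturbations do not help. Bauschke and Borwein [4] settled the corresponding question for bounded linear monotone operators. Discontinuous monotone operators with a similar defect exist on $c_0$ [7], and on every space containing $c_0$, $\ell_1$ or the James space [5].

It is natural to ask in which nonreflexive spaces the existence theory for nonlinear quasimonotone mappings survives in approximate form. We answer this question for uniformly continuous single-valued mappings and bounded $K$, when $X$ is a Banach lattice or a C\*-algebra (Theorem 3.9).

- If $F$ is only given on $K$, all $f$-quasimonotone problems are approximately solvable exactly when $X$ contains no copy of $\ell_1$.
- If $F$ is given on some set $K+\rho B_X$, all quasimonotone VIs and all monotone MVIs are approximately solvable exactly when $X$ contains no complemented copy of $\ell_1$.

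The existence statements are proved for general Banach spaces under conditions on $X^*$. In place of weak compactness they use a concentration argument of Kalton [14], which we extend to averages of variable length.

Section 2 contains definitions and facts about Banach spaces. Section 3 contains the existence theorems, their converses, a result for unbounded sets and a counterexample.

## 2. Preliminaries

For $x,y\in\operatorname{dom}f$ put

$$\Phi(x,y)=\langle F(x),y-x\rangle+f(y)-f(x).$$

**Definition 2.1.**

(i) $F$ is *monotone* if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$ in its domain.

(ii) $F$ is *$f$-quasimonotone* if $\Phi(x,y)>0$ implies $\Phi(y,x)\le0$. It is *quasimonotone* if this holds with $f=0$.

(iii) A point $x\in\operatorname{dom}f$ is an *$\varepsilon$-solution* of MVI (1.1) if $\Phi(x,y)\ge-\varepsilon$ for all $y\in\operatorname{dom}f$. The problem is *approximately solvable* if it has an $\varepsilon$-solution for every $\varepsilon>0$.

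Continuity always refers to the norm topologies. A uniformly continuous $F$ on a bounded convex set is bounded. We write $M$ for a bound and $\omega$ for a nondecreasing modulus of continuity. When $K$ is bounded, an affine change of variable lets us assume in the proofs that

$$0\in K,\qquad\operatorname{diam}K\le1.$$

**Remark 2.2.** Let $F$ be uniformly continuous, and extend $f$ by $+\infty$ outside $K$. If $x$ is an $\varepsilon$-solution, then $-F(x)$ is an $\varepsilon$-subgradient of $f$ at $x$. By [6], there are $x'$ and $q\in\partial f(x')$ with $\|x'-x\|\le\sqrt\varepsilon$ and $\|q+F(x)\|\le\sqrt\varepsilon$. So $x'$ solves MVI (1.1) exactly for the mapping $F-p$, where

$$p=F(x')+q,\qquad\|p\|\le\sqrt\varepsilon+\omega(\sqrt\varepsilon).$$

**Lemma 2.3** ([10]). *Let $C$ be a compact convex set, and let $S(y)\subset C$, $y\in C$, be closed sets such that $\operatorname{conv}A\subset\bigcup_{y\in A}S(y)$ for every finite $A\subset C$. Then $\bigcap_{y\in C}S(y)\neq\emptyset$.*

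**Lemma 2.4** (Rosenthal; see [9]).

(i) *A bounded sequence in $X$ has a weakly Cauchy subsequence or a subsequence equivalent to the unit vector basis of $\ell_1$ (an $\ell_1$-sequence).*

(ii) *If $a_{nj}\ge0$, $\sup_n\sum_ja_{nj}<\infty$ and $\varepsilon>0$, there is an infinite $N\subset\mathbb N$ such that $\sum_{j\in N\setminus\{n\}}a_{nj}\le\varepsilon$ for all $n\in N$.*

**Definition 2.5.** We consider two conditions on $X$.

**(R)** The ball $B_{X^*}$ is uniformly homeomorphic to a subset of a reflexive Banach space.

**(V)** There is $\kappa>0$ with the following property. If a bounded sequence $(p_n)\subset X^*$ has a weak\* cluster point in $X^{***}$ at distance greater than $d>0$ from $X^*$, then there are a subsequence $(p_{n_j})$ and $e_j\in X^{**}$ such that

$$\langle p_{n_j},e_j\rangle\ge\kappa d\ \text{ for all }j,\qquad\sum_j|\langle p,e_j\rangle|\le\|p\|\ \text{ for all }p\in X^*.$$

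Condition (V) is a quantitative form of Pełczyński's property (V\*) for $X^*$. The next lemma assembles known tools.

**Lemma 2.6.** *Every C\*-algebra, and every Banach lattice without a complemented copy of $\ell_1$, satisfies (R) and (V).*

*Proof.* The dual of a C\*-algebra is a noncommutative $L_1$-space. The Mazur map is a uniform homeomorphism of its ball onto the ball of a Hilbert space [20], which gives (R).

Krulišová [15], quantifying a theorem of Pfitzner [19], proved the following; see [1] for the equivalence of the measures of weak noncompactness involved. For bounded $A\subset X^*$, the distance to $X^*$ of any point in the weak\* closure of $A$ in $X^{***}$ is at most a constant times

$$\sup\Big\{\limsup_j\sup_{p\in A}|\langle p,e_j\rangle|:\ e_j\in X,\ \sum_j|\langle q,e_j\rangle|\le\|q\|\text{ for all }q\in X^*\Big\}.$$

Such sequences $(e_j)$ are weakly null, so taking $A=\{p_n\}$ gives (V).

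Now let $X$ be a lattice without a complemented copy of $\ell_1$. Then $E=X^*$ contains no copy of $c_0$, by the Bessaga–Pełczyński theorem [9].

For (R), consider the 2-convexification $E^{(2)}$ [17, 1.d]; compare [14]. A normalized disjoint sequence in $E^{(2)}$ has an upper $\ell_2$-estimate. It is not equivalent to the basis of $c_0$, since it would then be so in $E$. Thus $E^{(2)}$ is reflexive [17, 1.c.5]. Its underlying set is $E$, with distance $\|(u^{1/2}-v^{1/2})^2\|^{1/2}$, where square roots keep the sign. The inequalities

$$(u^{1/2}-v^{1/2})^2\le2|u-v|\le\lambda^{-1}(u^{1/2}-v^{1/2})^2+2\lambda(|u|+|v|)\qquad(\lambda>0)$$

show that the identity is a uniform homeomorphism of the two unit balls.

For (V), let $P$ be the cluster point. Since $E$ is a projection band in $E^{**}$ [17, 1.c.4], we can write $P=p+P_s$ with $p\in E$, $P_s$ disjoint from $E$ and $\|P_s\|>d$. Choose a positive $e\in B_{E^*}$ with $\langle|P_s|,e\rangle>d$.

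The seminorm $\langle|\cdot|,e\rangle$ gives a contractive lattice homomorphism $I:E\to L_1(\mu)$ with dense range. The map $I^{**}$ is also a lattice homomorphism [18, 1.4]. Hence $I^{**}P_s$ is disjoint from $L_1(\mu)$ and has norm $\langle|P_s|,e\rangle$, so $\operatorname{dist}(I^{**}P,L_1(\mu))>d$.

Put $g_n=Ip_n$. Restricting to the union of the supports and changing the density, we may take $\mu$ finite. Uniformly bounded sets in $L_1(\mu)$ are then relatively weakly compact, so

$$\limsup_n\int_{\{|g_n|>N\}}|g_n|\,d\mu>d\quad\text{for every }N.$$

We can therefore choose $n_1<n_2<\cdots$ and sets $D_j$, of rapidly decreasing measure, such that the integral of $|g_{n_j}|$ exceeds $d$ over $D_j$ and is less than $d/2$ over $\bigcup_{i>j}D_i$. The sets $A_j=D_j\setminus\bigcup_{i>j}D_i$ are disjoint. Thus $e_j=I^*(1_{A_j}\operatorname{sign}g_{n_j})$ gives (V) with $\kappa=1/2$. $\square$

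## 3. Main results

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. We begin with the averaging device used in both existence theorems.

A *rule* receives integers $n_1<n_2<\cdots$ one at a time. It gives $n_i$ a weight $\lambda_i>0$ depending only on $n_1,\dots,n_i$, and stops when the total weight is exactly $1$. It must stop after finitely many steps on every infinite increasing sequence. A finite sequence $\sigma$ at which it stops is called *complete*.

Two sequences $\sigma,\tau$ can be grown together, each weighted by the rule. Start with both empty. At each step, extend the one of smaller total weight ($\sigma$ in case of a tie) by any integer larger than all those used so far. After finitely many steps both are complete. A pair obtained in this way is called *interlaced*.

Let $h$ be a bounded function on the complete sequences with values in a reflexive space. Extend it to their proper initial segments by the well-founded recursion

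$$h(\sigma)=\text{weak-}\lim_{n\to\mathcal U}h(\sigma,n).\tag{3.1}$$

On real functions, $h\mapsto h(\emptyset)$ is linear, positive and multiplicative. Call a set of complete sequences *large* if its indicator has value $1$ at $\emptyset$. The large sets form an ultrafilter, which contains $\{\sigma:\min\sigma>N\}$ for every $N$.

For sequences of fixed length, the next lemma and its proof are due to Kalton [14].

**Lemma 3.1.** *Let $X$ satisfy (R), and let $M,\alpha>0$. There is $\theta>0$ such that the following holds for every rule. If $G$ maps the complete sequences into $MB_{X^*}$ and $\|G(\sigma)-G(\tau)\|\le\theta$ for all interlaced pairs, then $\operatorname{diam}G(W)\le\alpha$ for some large set $W$.*

*Proof.* Let $\varphi$ be a uniform embedding of $MB_{X^*}$ into a reflexive space $Y$. Its range is bounded. Choose $\theta'>0$ and then $\theta>0$ such that

$$\|\varphi(p)-\varphi(q)\|\le4\theta'\Rightarrow\|p-q\|\le\alpha,\qquad\|p-q\|\le\theta\Rightarrow\|\varphi(p)-\varphi(q)\|\le\theta'.$$

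Put $g=\varphi\circ G$ and extend it by (3.1). For complete $\sigma$, choose $\psi(\sigma)\in B_{Y^*}$ norming $g(\sigma)-g(\emptyset)$, and put $h(\sigma)=\langle\psi(\sigma),g(\sigma)\rangle$. Extend $\psi$ and $h$ by (3.1).

Every interlaced pair satisfies

$$h(\sigma)-\langle\psi(\sigma),g(\tau)\rangle\le\theta'.$$

Each step of the growing process changes only one of $\sigma,\tau$. So, by (3.1), the inequality holds at a position of the process whenever it holds at all the next positions. By well-founded induction it holds at $(\emptyset,\emptyset)$.

There its left side is the value at $\emptyset$ of the function $\sigma\mapsto\|g(\sigma)-g(\emptyset)\|$ on complete sequences. Hence $W=\{\sigma:\|g(\sigma)-g(\emptyset)\|<2\theta'\}$ is large, and $\operatorname{diam}G(W)\le\alpha$. $\square$

The following construction is modeled on the repeated averages of [2]. A family of sets is *hereditary* if it contains all subsets of its members.

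**Lemma 3.2.** *Let $\mathcal F$ be a nonempty hereditary family of finite subsets of $\mathbb N$ with no infinite strictly increasing chain. For every $\varepsilon>0$ there is a rule such that $\sum_{n_i\in E}\lambda_i\le\varepsilon$ for every complete $(n_i)$ and every $E\in\mathcal F$.*

*Proof.* Define ordinals $r(E)=\sup\{r(E')+1:E\subsetneq E'\in\mathcal F\}$, and call $r(\emptyset)$ the rank of $\mathcal F$. We use induction on the rank. For $\mathcal F=\{\emptyset\}$ any rule works. Otherwise put

$$\mathcal F_N=\{\emptyset\}\cup\{E\subset(N,\infty):\{n\}\cup E\in\mathcal F\text{ for some }n\le N\}.$$

This family is hereditary and has smaller rank. Indeed, unless it equals $\{\emptyset\}$, the function

$$E\mapsto\max\{r(\{n\}\cup E):n\le N,\ \{n\}\cup E\in\mathcal F\}$$

is strictly decreasing on $\mathcal F_N$ and is less than $r(\emptyset)$.

Take an integer $k\ge2/\varepsilon$ and proceed in $k$ phases. In each phase, follow a rule for $\mathcal F_N$ and $\varepsilon/2$ with its weights divided by $k$. Here $N$ is the last integer of the preceding phase, and $N=0$ in the first phase.

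Let $E\in\mathcal F$. The first phase meeting $E$ contributes at most $1/k$. The part of $E$ in any later phase belongs to the corresponding $\mathcal F_N$ and contributes at most $\varepsilon/(2k)$. The total is at most $\varepsilon$. $\square$

**Lemma 3.3.** *Let $(x_n)$ be a weakly Cauchy sequence of diameter at most $1$, and let $\eta>0$. There is a rule such that the averages $z_\sigma=\sum_i\lambda_ix_{n_i}$ satisfy $\|z_\sigma-z_\tau\|\le\eta$ for all interlaced pairs.*

*Proof.* Put $\varepsilon=\eta/3$. Let $\mathcal F$ consist of the sets $\{l_1<\dots<l_r\}$ for which there is $p\in B_{X^*}$ such that $n\mapsto\langle p,x_n\rangle$ has oscillation at least $\varepsilon$ on each interval $[l_j,l_{j+1}]$, $j<r$. This family is hereditary. An infinite increasing chain would give, by weak\* compactness, a functional $p$ for which $\langle p,x_n\rangle$ diverges. So Lemma 3.2 provides a rule for $\mathcal F$ and $\varepsilon$.

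Let $\sigma=(n_i)$ and $\tau=(m_j)$ be interlaced. Partition $(0,1]$ into consecutive intervals $I_i$ whose lengths are the weights of $\sigma$, and likewise into intervals $J_j$ for $\tau$. Then

$$z_\sigma-z_\tau=\sum_{i,j}|I_i\cap J_j|\,(x_{n_i}-x_{m_j}).\tag{3.2}$$

Suppose that $|I_i\cap J_j|>0$, that $n_i<m_j$ and that $n_i$ is not the last term of $\sigma$. Then $m_j<n_{i+1}$. Otherwise $n_{i+1}$ was chosen before $m_j$, at a time when the weight of $\sigma$ did not exceed that of $\tau$, and $I_i$ would lie to the left of $J_j$. The same holds with $\sigma$ and $\tau$ exchanged.

Fix $p\in B_{X^*}$. Call $n_i$ bad if it is the last term of $\sigma$, or if $\langle p,x_n\rangle$ has oscillation at least $\varepsilon$ on $[n_i,n_{i+1}]$. Define bad terms of $\tau$ in the same way. The bad terms of each sequence form a member of $\mathcal F$.

Hence the summands of (3.2) in which the smaller of $n_i,m_j$ is bad have total weight at most $2\varepsilon$. In every other summand of positive weight, $|\langle p,x_{n_i}-x_{m_j}\rangle|<\varepsilon$. Thus $|\langle p,z_\sigma-z_\tau\rangle|\le3\varepsilon$. $\square$

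**Theorem 3.4.** *Let $X$ satisfy (R), and let $K\subset X$ be a nonempty bounded closed convex set containing no $\ell_1$-sequence. Let $f:K\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and let $F:K\to X^*$ be uniformly continuous and $f$-quasimonotone. Then MVI (1.1) is approximately solvable.*

*Proof.* Suppose that there is no $\delta$-solution for some $\delta>0$. Note that $\Phi$ is upper semicontinuous in its first variable, and convex and lower semicontinuous in its second.

*Step 1: a Minty point in $X^{**}$.* As in [3, 21], we first show that no $x\in\operatorname{conv}\{y_1,\dots,y_m\}\subset\operatorname{dom}f$ satisfies $\Phi(y_i,x)>0$ for all $i$. If $x$ does, choose $w$ with $\Phi(x,w)<0$ and put $x_s=(1-s)x+sw$. For small $s>0$ we have $\Phi(y_i,x_s)>0$ for all $i$, and $\Phi(x_s,w)<0$. Then $\Phi(x_s,y_i)\le0$ for all $i$, so $\Phi(x_s,x)\le0$. This gives the contradiction

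$$0=\Phi(x_s,x_s)\le(1-s)\Phi(x_s,x)+s\Phi(x_s,w)<0.$$

By Lemma 2.3, every polytope $C\subset\operatorname{dom}f$ therefore contains a point $x$ with $\Phi(y,x)\le0$ for all $y\in C$.

By compactness and upper semicontinuity, we can choose polytopes $C_1\subset C_2\subset\cdots$ in $\operatorname{dom}f$ such that each $z\in C_n$ has some $w\in C_{n+1}$ with $\Phi(z,w)<-\delta$. Put $D=\bigcup_nC_n$, and choose $x_n\in C_n$ with $\Phi(\cdot,x_n)\le0$ on $C_n$.

Testing at a point of $C_1$ shows that $f(x_n)$ is bounded above. It is bounded below because $f$ has a continuous affine minorant. By Lemma 2.4(i), after passing to a subsequence, $x_n$ converges weak\* to some $x^{**}\in X^{**}$ and $f(x_n)\to c\in\mathbb R$. Then

$$\langle F(y),x^{**}-y\rangle+c-f(y)\le0\quad\text{for all }y\in D.\tag{3.3}$$

Also $\|x^{**}-y\|\le1$ for all $y\in K$.

*Step 2: concentration.* Choose $t\in(0,1)$ with $\omega(t)\le\delta/4$, and put $\varepsilon=t\delta/16$. Discarding finitely many terms, we may assume that $f(x_n)\le c+\varepsilon$ for all $n$. Take $\theta$ from Lemma 3.1 for $M$ and $\alpha=\varepsilon$, and a rule from Lemma 3.3 with $\omega(\eta)\le\theta$. Every $z_\sigma$ lies in $D$ and satisfies $f(z_\sigma)\le c+\varepsilon$.

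If $G:K\to MB_{X^*}$ has modulus $\omega$, there is a large set $W_G$ such that

$$\|G(z_\sigma)-G(z_\tau)\|\le\varepsilon,\qquad|\langle G(z_\sigma),z_\sigma-x^{**}\rangle|\le2\varepsilon\qquad(\sigma,\tau\in W_G).\tag{3.4}$$

The first inequality comes from Lemma 3.1. For the second, fix $\tau$ in the set given by that lemma. Since $\langle G(z_\tau),z_\sigma-x^{**}\rangle\to0$ as $\min\sigma\to\infty$, it suffices to discard the sequences with small minimum.

*Step 3: the contradiction.* Take $z_0=z_\tau$ with $\tau\in W_F$, and $w\in D$ with $\Phi(z_0,w)<-\delta$. Put $G(x)=F((1-t)x+tw)$. Take $z=z_\sigma$ with $\sigma\in W_F\cap W_G$, and put $y=(1-t)z+tw\in D$. By (3.4) for $F$,

$$\langle F(z),w-z\rangle\le\langle F(z_0),w-x^{**}\rangle+3\varepsilon\le\langle F(z_0),w-z_0\rangle+5\varepsilon.$$

Since $\|F(y)-F(z)\|\le\delta/4$ and $f(z_0)\le c+\varepsilon$, it follows that

$$Q:=\langle F(y),w-z\rangle+f(w)-c-\varepsilon\le-\tfrac34\delta+5\varepsilon.$$

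Now use (3.3), the bound $f(y)\le(1-t)(c+\varepsilon)+tf(w)$, and (3.4) for $G$. We obtain

$$0\ge\langle F(y),x^{**}-z\rangle-\varepsilon-tQ\ge\tfrac34t\delta-8\varepsilon=\tfrac14t\delta,$$

which is impossible. $\square$

Theorem 3.4 does not apply to the unit ball of $C[0,1]$ or $L_\infty[0,1]$. To reach such sets we use quasimonotonicity on a neighborhood of $K$. The first step is to find points that give uniform descent from a whole polytope.

**Lemma 3.5.** *Let $K$ be a nonempty bounded closed convex subset of any Banach space $X$, let $\rho>0$, and let $F:K+\rho B_X\to X^*$ be uniformly continuous and quasimonotone. If VI (1.2) is not approximately solvable, there are $d>0$ and $(x_n)\subset K$ such that*

$$\langle F(z),x_m-z\rangle\le-d\quad\text{whenever }z\in\operatorname{conv}\{x_1,\dots,x_{m-1}\}.\tag{3.5}$$

*Proof.* Here $f=0$. Suppose that there is no $\delta$-solution, so that $\|F\|>\delta$ on $K$. Choose $t\in(0,1)$ with $\omega(t)\le\delta/2$ and put $\eta=t\delta/8$. Choose $r\in(0,\rho]$ with $\omega(r)+Mr\le\eta$.

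Let $y,z\in K$ satisfy $\Phi(y,z)>\eta$. For $\|h\|\le r$ we have $\Phi(y+h,z)>0$, and hence $\Phi(z,y+h)\le0$. Taking the supremum over $h$ gives $\Phi(z,y)\le-r\delta$.

Put $\theta_0=\eta/M$ and $\theta_1=M/(r\delta)\ge\theta_0$. Let $\theta:\mathbb R\to[\theta_0,\theta_1]$ be continuous, equal to $\theta_0$ on $(-\infty,\eta]$ and equal to $\theta_1$ on $[2\eta,\infty)$. Checking the three ranges of $\Phi(y,z)$ gives

$$\Phi(y,z)+\theta(\Phi(y,z))\,\Phi(z,y)\le2\eta\quad\text{for all }y,z\in K.\tag{3.6}$$

Fix $z_1,\dots,z_N\in K$ and a probability vector $\pi\in\mathbb R^N$. A partition of unity gives a continuous map $w:\operatorname{conv}\{z_j\}\to K$ with $\Phi(z,w(z))<-\delta$. For a probability vector $\mu$ put

$$z=\sum_j\mu_jz_j,\qquad y=z+t(w(z)-z),\qquad\vartheta_j=\theta(\Phi(y,z_j)),\qquad S=\sum_j\frac{\pi_j}{\vartheta_j}.$$

Then $\Phi(y,z)\ge t\delta/2=4\eta$. By Brouwer's theorem we can choose $\mu$ with $\mu_j=\pi_j/(S\vartheta_j)$ for all $j$. For this $\mu$, (3.6) gives

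$$4\eta\le\sum_j\mu_j\Phi(y,z_j)\le2\eta-\frac1S\sum_j\pi_j\Phi(z_j,y).$$

Since $S\ge1/\theta_1$, we get $\sum_j\pi_j\Phi(z_j,y)\le-4d$, where $d=\eta/(2\theta_1)$ does not depend on the $z_j$ or on $\pi$.

As $\pi$ was arbitrary, separation in $\mathbb R^N$ yields one $y\in K$ with $\Phi(z_j,y)<-2d$ for all $j$. Choose any $x_1\in K$, and obtain $x_m$ by applying this to a sufficiently fine finite net of $\operatorname{conv}\{x_1,\dots,x_{m-1}\}$. $\square$

The second step shows that, away from its zeros, a quasimonotone mapping is weakly compact to first order. Staircase vectors like those in the proof were used by Hájek [12] for smooth functions on $c_0$. From now on, iterated limits are taken along $\mathcal U$.

**Lemma 3.6.** *Let $X$ satisfy (R) and (V). Given $\rho,M,c,\varepsilon>0$ and a modulus $\omega$, there is $t_0\in(0,\rho]$ with the following property. Let $G:\rho B_X\to MB_{X^*}$ be quasimonotone with modulus $\omega$, and let $\|G(0)\|\ge c$. Then, for $0<t\le t_0$, $(h_n)\subset tB_X$ and $(y_m)\subset B_X$,*

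$$\Big|\lim_n\lim_m\langle G(h_n),y_m\rangle-\lim_m\lim_n\langle G(h_n),y_m\rangle\Big|\le\varepsilon t.\tag{3.7}$$

*Proof. Step 1: reductions.* Decrease $\rho$ so that $\omega(\rho)\le c/4$. There is then a unit vector $v$ with $\langle G(x),v\rangle\ge c/2$ on $\rho B_X$. Dividing $G(x)$ by $\langle G(x),v\rangle$ preserves quasimonotonicity and divides the left side of (3.7) by a number in $[c/2,M]$. The new bound and modulus depend only on $M,c,\omega$. After renaming the constants, we may assume that

$$\langle G(x),v\rangle=1\quad\text{for all }x\in\rho B_X.$$

Suppose that (3.7) fails. Let $P\in X^{***}$ and $y^{**}\in X^{**}$ be the weak\* limits of $G(h_n)$ and $y_m$ along $\mathcal U$. For every $p\in X^*$, the left side of (3.7) equals $|\lim_m\langle P-p,y^{**}-y_m\rangle|$. Hence $\operatorname{dist}(P,X^*)>\varepsilon t/2$. After passing to a subsequence, (V) gives $e_n\in X^{**}$ with $\langle G(h_n),e_n\rangle\ge\kappa\varepsilon t/2$ and $\|\sum a_ne_n\|\le\max|a_n|$ for finite sums.

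Let $(\delta_n)$ be the basis of $c_0$. By local reflexivity [16], there are operators $T_N:c_0\to X$ with $\|T_N\|\le2$ and $\langle G(h_n),T_N\delta_n\rangle=\langle G(h_n),e_n\rangle$ for $n\le N$. Give $Z=X\times c_0$ the norm $\|x\|+2\|a\|_\infty$, and regard $X$ as a subspace of $Z$. The space $Z$ satisfies (R), because $X$ and $c_0$ do. Put $S_N(x,a)=x+T_Na$ and

$$H(\zeta)=\text{weak}^*\text{-}\lim_{N\to\mathcal U}S_N^*G(S_N\zeta),\qquad\zeta\in\rho B_Z.$$

Quasimonotonicity forbids two simultaneous strict inequalities, so it passes to pointwise weak\* limits. Thus $H$ is quasimonotone. It has bound $M$ and modulus $\omega$, and $\langle H(\cdot),v\rangle=1$.

Put $u_n=\frac\rho4(0,\delta_n)$ and $d=\kappa\varepsilon\rho t/32$. Then $\|\sum a_nu_n\|=\frac\rho2\max|a_n|$ and $\langle H(h_n),u_n\rangle\ge4d$. By Lemma 2.4(ii), after passing to a further subsequence and relabeling,

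$$\sum_{j\ne n}|\langle H(h_n),u_j\rangle|\le2d\ \text{ for all }n,\qquad\langle H(h_n),h_n\rangle\to\ell.$$

Put $x=(\ell-d)v$. Then $\|x\|\le Lt$ with $L=M+\kappa\varepsilon\rho/32$. We require $Lt_0\le\rho/2$.

*Step 2: staircases.* For $\sigma=(n_1<\dots<n_{2k})$ put

$$s_\sigma=\frac1k\sum_{i=1}^k\ \sum_{n_i<j\le n_{k+i}}u_j,\qquad n(\sigma)=n_{k+1}.$$

The coefficients of $s_\sigma$ lie in $[0,1]$, and that of $u_{n(\sigma)}$ is $1$. Therefore

$$\|s_\sigma\|\le\rho/2,\qquad\langle H(h_{n(\sigma)}),s_\sigma\rangle\ge2d.\tag{3.8}$$

Moreover, $s_\sigma\to0$ weakly as $\min\sigma\to\infty$, even if $k$ varies.

We claim that for every $\beta\in(0,1)$ there are sequences $\sigma$, with arbitrarily large minimum, such that

$$\|H(x+s_\sigma)-H(x)\|\le3\beta.\tag{3.9}$$

Choose $r>0$ with $r(M+2)\le\rho/2$ and $(M+2)\,\omega(r(M+2))<\beta$. Put $\alpha=\beta r/\rho\le\beta$. For the rule with constant weights $1/(2k)$, interlaced sequences alternate, so $\|s_\sigma-s_\tau\|\le\rho/(2k)$. If $k$ is large enough, Lemma 3.1 gives a large set $W$ on which the values $H(x+s_\sigma)$ have diameter at most $\alpha$. Let $p$ be one of these values. Then $\langle p,v\rangle=1$.

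For a unit vector $h\in Z$, put $u=h+(\beta-\langle H(x),h\rangle)v$ and $y=x-ru$. Then $\|u\|\le M+2$ and $\langle H(x),u\rangle=\beta$. By the choice of $r$, we have $y\in\rho B_Z$ and $\langle H(y),x-y\rangle>0$.

For $\sigma\in W$ with large minimum we thus have $\langle H(y),x+s_\sigma-y\rangle>0$. Quasimonotonicity gives $\langle H(x+s_\sigma),ru+s_\sigma\rangle\ge0$, and so $\langle p,ru+s_\sigma\rangle\ge-\alpha\rho$. Letting $\min\sigma\to\infty$, we get

$$\langle p-H(x),h\rangle+\beta=\langle p,u\rangle\ge-\beta.$$

Hence $\|p-H(x)\|\le2\beta$, and (3.9) holds on $W$.

*Step 3: conclusion.* By (3.8), if $n=n(\sigma)$ is large, then

$$\langle H(h_n),x+s_\sigma-h_n\rangle\ge\ell+d-\langle H(h_n),h_n\rangle>0.$$

Hence $\langle H(x+s_\sigma),x+s_\sigma-h_n\rangle\ge0$. On the other hand,

$$\langle H(x),x-h_n\rangle\le\ell-d-\langle H(h_n),h_n\rangle+t\,\omega((L+1)t).$$

Choose $\sigma$ as in (3.9), with $\beta\to0$ and $\min\sigma\to\infty$. The last two inequalities then give $d\le t\,\omega((L+1)t)$, that is,

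$$\kappa\varepsilon\rho/32\le\omega((L+1)t).$$

This is false for all $t\le t_0$ if $t_0$ is small enough in terms of the given constants. $\square$

The averaging in the next proof follows an idea that Davie and Gamelin [8] used for polynomials.

**Theorem 3.7.** *Let $X$ satisfy (R) and (V), let $K\subset X$ be nonempty, bounded, closed and convex, and let $F:K+\rho B_X\to X^*$ be uniformly continuous, where $\rho>0$.*

(i) *If $F$ is quasimonotone on $K+\rho B_X$, then VI (1.2) is approximately solvable.*

(ii) *If $F$ is monotone on $K+\rho B_X$, then MVI (1.1) is approximately solvable for every proper convex lower semicontinuous $f$ on $K$.*

*Proof.* (i) Suppose not, and take $d$ and $(x_n)$ from Lemma 3.5. Put $c=d/9$, and take $t_0$ from Lemma 3.6 with $\varepsilon=c$. Fix $k$ with $1/k\le t_0$ and $2\omega(1/k)\le c$. Write $z=(x_{n_1}+\dots+x_{n_k})/k$ and define

$$a_i=\lim_{n_1}\cdots\lim_{n_k}\langle F(z),x_{n_i}\rangle\qquad(1\le i\le k),$$

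$$b_i=\lim_{n_1}\cdots\lim_{n_i}\ \lim_m\ \lim_{n_{i+1}}\cdots\lim_{n_k}\langle F(z),x_m\rangle\qquad(0\le i\le k).$$

By (3.5),

$$b_k-\frac1k\sum_{i=1}^ka_i\le-d.\tag{3.10}$$

Fix $i\ge1$ and $n_1,\dots,n_{i-1}$. For $h\in\rho B_X$, let $G(h)$ be the iterated weak\* limit

$$G(h)=\lim_{n_{i+1}}\cdots\lim_{n_k}F\Big(h+\frac1k\sum_{j\ne i}x_{n_j}\Big).$$

This is well defined because $0\in K$. The map $G$ is quasimonotone, with bound $M$ and modulus $\omega$. The numbers $a_i$, $b_i$ and $b_{i-1}$ are the iterated limits over $n_1,\dots,n_{i-1}$ of

$$\lim_n\langle G(x_n/k),x_n\rangle,\qquad\lim_n\lim_m\langle G(x_n/k),x_m\rangle,\qquad\lim_m\lim_n\langle G(x_n/k),x_m\rangle,$$

respectively. Each of these is within $\omega(1/k)$ of $\lim_n\langle G(0),x_n\rangle$. Thus

$$|a_i-b_i|\le c,\qquad|b_i-b_{i-1}|\le c.$$

If $|b_i|>2c$, then $\|G(0)\|\ge c$ for a set of $(n_1,\dots,n_{i-1})$ in the product ultrafilter, and Lemma 3.6 gives $|b_i-b_{i-1}|\le c/k$. If $|b_i|\le2c$, then both $b_i$ and $b_{i-1}$ lie in $[-3c,3c]$.

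In either case the function $T(s)=\operatorname{sign}(s)\max\{|s|-3c,0\}$ satisfies $|T(b_i)-T(b_{i-1})|\le c/k$. Summing, we get $|b_i-b_k|\le7c$, and so $|a_i-b_k|\le8c<d$ for all $i$. This contradicts (3.10).

(ii) The space $X\times\mathbb R$, with the maximum norm, also satisfies (R) and (V). Fix $y_0\in\operatorname{dom}f$, and apply (i) to the monotone mapping $(x,s)\mapsto(F(x),1)$ and the bounded closed convex set

$$\{(x,s)\in K\times\mathbb R:f(x)\le s\le f(y_0)+M\}.$$

If $(x,s)$ is an $\varepsilon$-solution of this problem, then $\Phi(x,y)\ge-\varepsilon$ whenever $f(y)\le f(y_0)+M$. For every other $y\in\operatorname{dom}f$ we have $\Phi(x,y)\ge\Phi(x,y_0)\ge-\varepsilon$. $\square$

**Corollary 3.8.** *Let $X$ satisfy (R) and (V), and let $K$ be bounded, closed and convex with nonempty interior. If $F:K\to X^*$ is uniformly continuous and quasimonotone, then VI (1.2) is approximately solvable.*

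*Proof.* We may assume that $\rho B_X\subset K$. For $s\in(0,1)$ we have $(1-s)K+s\rho B_X\subset K$, so Theorem 3.7 applies to $(1-s)K$. An $\varepsilon$-solution on $(1-s)K$ is an $(\varepsilon+sM)$-solution on $K$. $\square$

We can now prove the characterization announced in the introduction.

**Theorem 3.9.** *Let $X$ be a Banach lattice or a C\*-algebra. Let $K$ range over its nonempty bounded closed convex subsets, and $f$ over the proper convex lower semicontinuous functions on $K$.*

(a) *The following are equivalent.*

1. *$X$ contains no copy of $\ell_1$.*
2. *MVI (1.1) is approximately solvable for all $K,f$ and every uniformly continuous $f$-quasimonotone $F:K\to X^*$.*
3. *VI (1.2) is approximately solvable for all $K$ and every Lipschitz affine monotone $F:K\to X^*$.*

(b) *The following are equivalent, and they hold for every C\*-algebra.*

1. *$X$ contains no complemented copy of $\ell_1$.*
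2. *VI (1.2) is approximately solvable for all $K$, all $\rho>0$ and every uniformly continuous quasimonotone $F:K+\rho B_X\to X^*$.*
3. *MVI (1.1) is approximately solvable for all $K,f$, all $\rho>0$ and every uniformly continuous monotone $F:K+\rho B_X\to X^*$.*

*Proof.* By Lemma 2.6 and Theorems 3.4 and 3.7, the first statement of each part implies the other two, and (b2) and (b3) hold in every C\*-algebra. Clearly (a2) implies (a3).

For the converses we use Gossez's operator [11]. Let $(e_n)$ be an $\ell_1$-sequence in $X$. By the Hahn–Banach theorem there is a bounded sequence $(p_n)\subset X^*$ with $\langle p_n,e_m\rangle=\operatorname{sign}(n-m)$. Put

$$K=\Big\{\sum_n\lambda_ne_n:\lambda_n\ge0,\ \sum_n\lambda_n=1\Big\},\qquad F\Big(\sum_n\lambda_ne_n\Big)=\sum_n\lambda_np_n.$$

The mapping $F$ is Lipschitz and affine. By antisymmetry it is monotone and $\langle F(x),x\rangle=0$. For each $x\in K$ we have $\langle F(x),e_m-x\rangle\to-1$. So there is no $\varepsilon$-solution with $\varepsilon<1$, and (a3) fails.

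If $\Pi$ is a bounded projection of $X$ onto the closed span of $(e_n)$, extend $F$ linearly to that span. Then $\Pi^*F\Pi$ is a bounded skew operator on $X$ that defines the same problem on $K$. Thus (b2) and (b3) fail. $\square$

The conditions in (a) hold, for example, in $c_0$, in $C(\Omega)$ for countable compact $\Omega$, and in the space of compact operators on a Hilbert space. Those in (b) hold in every $C(\Omega)$ and every $L_\infty(\mu)$.

For unbounded sets we use the coercivity condition $(C_5)$ of [21].

**Corollary 3.10.** *Let $K$ be nonempty, closed and convex, let $f$ be proper, convex and lower semicontinuous on $K$, and let $F$ be uniformly continuous on bounded subsets of its domain. Assume one of the following.*

(i) *$X$ satisfies (R) and contains no copy of $\ell_1$, and $F:K\to X^*$ is $f$-quasimonotone.*

(ii) *$X$ satisfies (R) and (V), and $F:X\to X^*$ is monotone, or is quasimonotone with $f=0$.*

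*Suppose that $\{x\in\operatorname{dom}f:\Phi(x,\tilde x)>0\}$ is bounded for some $\tilde x\in\operatorname{dom}f$. Then there are $p\in X^*$ of arbitrarily small norm such that MVI (1.1) for $F-p$ has a solution.*

*Proof.* Choose $r>0$ such that $\Phi(x,\tilde x)\le0$ whenever $\|x-\tilde x\|\ge r$. By Theorem 3.4 or 3.7 and Remark 2.2, the problem for $F-p$ on $K\cap(\tilde x+rB_X)$ has a solution $x$, with $\|p\|$ as small as we wish.

By the subdifferential sum rule, $p-q-F(x)\in\partial f(x)$ for some $q$ normal to the ball at $x$. If $q\ne0$, then $\|x-\tilde x\|=r$ and

$$r\|q\|-r\|p\|\le\langle p-q,\tilde x-x\rangle\le\Phi(x,\tilde x)\le0.$$

In either case $x$ solves the problem on $K$ for $F-(p-q)$, and $\|p-q\|\le2\|p\|$. $\square$

In particular, let $X$ satisfy (R) and (V), and let $F:X\to X^*$ be monotone and uniformly continuous on bounded sets, with $\langle F(x),x\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$. Applying Corollary 3.10 to each $F-p_0$, $p_0\in X^*$, shows that $F$ has dense range.

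**Example 3.11.** Uniform continuity cannot be replaced by continuity in Theorems 3.4 and 3.7, and (R) cannot be omitted from Theorem 3.4. We use a discrete form of the Skorokhod reflection map. For $x\in c_0$ put

$$m_0(x)=1,\qquad m_n(x)=\min\{1,x_1,\dots,x_n\},\qquad F(x)=\big(m_n(x)-m_{n-1}(x)\big)_{n\ge1}\in\ell_1.$$

The coordinates of $F(x)$ and its norm $1-\inf_nx_n$ are continuous in $x$. Hence $F:c_0\to\ell_1$ is continuous.

We have $F(x)_n\le0$ and $x_n\ge m_n(x)$, with $x_n=m_n(x)$ whenever $F(x)_n\ne0$. Writing $d_n=m_n(x)-m_n(y)$, we obtain

$$\langle F(x)-F(y),x-y\rangle\ge\sum_n(d_n-d_{n-1})d_n\ge\tfrac12\lim_nd_n^2\ge0.$$

So $F$ is monotone. For $s_N=\delta_1+\dots+\delta_N$,

$$\lim_N\langle F(x),x-s_N\rangle=\sum_n(m_n-m_{n-1})(m_n-1)\ge\tfrac12\big(1-\inf_nx_n\big)^2\ge\tfrac12.$$

Thus VI (1.2) on $B_{c_0}$ is not approximately solvable.

Now let $J\subset c_0$ be the James space, normed by the supremum of $(\sum_i|x_{n_{i+1}}-x_{n_i}|^2)^{1/2}$ over increasing sequences of indices. It contains no copy of $\ell_1$, and $s_N\in B_J$. So the problem for $F:J\to J^*$ on $B_J$ is not approximately solvable either.

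For $r>0$, every $h\in B_J$ is uniformly within $r$ of a sequence that is bounded by $1$ and is constant on each of at most $1+r^{-2}$ intervals covering $\mathbb N$. Therefore

$$\|F(x)-F(y)\|_{J^*}\le r\,(2+\|x\|_J+\|y\|_J)+2(1+r^{-2})\|x-y\|_J.$$

Hence $F:J\to J^*$ is uniformly continuous on bounded sets.

**Remark 3.12.** We compare these results with earlier ones.

(i) Theorem 3.4 keeps the monotonicity assumption and the class of functions $f$ of [21, Theorem 3.2], and it requires neither reflexivity nor weak compactness. It does not contain that theorem, which allows set-valued mappings with much weaker continuity and gives exact solutions. By Example 3.11 and James' theorem, neither the weaker continuity nor exact solvability can be kept in $c_0$.

(ii) For bounded linear monotone operators, results of the type of Theorem 3.9(b) go back to [4]. Theorem 3.7(i) requires neither linearity nor monotonicity, and it assumes no differentiability or Lipschitz condition.

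(iii) By [5, 7], every space containing $c_0$ carries maximal monotone operators that are not of Gossez's dense type. Theorem 3.7(ii) shows that, in C\*-algebras and in lattices without a complemented copy of $\ell_1$, monotone mappings on the whole space that are uniformly continuous on bounded sets nevertheless give approximately solvable problems on every bounded closed convex set.

(iv) The equivalences in Theorem 3.9 do not extend to all Banach spaces, as the James space shows. We do not know a characterization in that generality.
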